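# A FULL NT-STEP INFEASIBLE INTERIOR-POINT ALGORITHM BASED ON A SELF-REGULAR PROXIMITY NEEDS ITS CENTERING STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kheirfam's infeasible interior-point algorithm for semidefinite optimization takes a full step along the self-regular direction $V^{-3}-V$ and then recenters. We prove that, with a constant barrier update parameter, the algorithm is no longer polynomial when the centering steps are deleted. For every $d\ge1$, there is one problem with five constraints, satisfying the usual starting assumption, on which every choice of this parameter either destroys positive definiteness or requires $\Omega(\epsilon^{-d})$ iterations to reach accuracy $\epsilon$. In contrast, multiplying $V^{-3}-V$ by any fixed factor in $(0,1)$ restores the order of the original iteration bound without centering.

2020 *Mathematics subject classification*: primary 90C51; secondary 90C22.

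*Keywords and phrases*: semidefinite optimization, infeasible interior-point method, self-regular, centering step, lower bound.

## 1. Introduction

Roos [9] introduced an infeasible interior-point method (IIPM) for linear optimization (LO) that uses only full steps. Each main iteration consists of a feasibility step and several centering steps. Mansouri and Roos [6] extended the method to semidefinite optimization (SDO) using Nesterov–Todd (NT) steps. Liu and Chen [5], for LO, and Kheirfam [2], for SDO, derived the feasibility step from the kernel function
$$\phi(t)=\tfrac12(t-1/t)^2,$$
which is self-regular in the sense of Peng et al. [7]. Later, Roos [10] showed that his method can be run without centering steps. Pirhaji et al. [8] gave such a method for SDO, and Kheirfam and Haghighi [3] gave one based on a trigonometric kernel function.

We ask whether the centering steps can also be deleted for $\phi$. This kernel is a borderline case: to first order, its full step reverses the centering error without changing its size. We show that the answer for SDO is negative, for every constant value of the barrier update parameter. The iterates actually leave the cone, although they start exactly at the prescribed center (Theorem 4.5). For comparison, we show that no kernel $\psi$ with $0<\psi''(1)<4$ needs centering (Theorem 4.6). Here $\phi''(1)=4$.

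The failure has two causes. The motion of the center can amplify the small oscillation created by the first step. Then, once the oscillation is large enough, anticommuting primal and dual errors reinforce each other. Approximating a second iterate by a cubic vector field is a standard device in the theory of period doubling [4]. Period doubling in another interior-point method, affine scaling, was studied by Bruin et al. [1]. We know of no earlier analysis of the self-regular step without centering. We make no claim about its behavior for LO.

## 2. Preliminaries

We work with the pair
$$\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{P}$$
$$\max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},\tag{D}$$
where the $A_i\in\mathbf S^n$ are linearly independent. Write $\mathcal D=\operatorname{span}\{A_i\}$ and $A\circ B=\frac12(AB+BA)$. As in [2, 6], we assume that some optimal solution satisfies
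$$X^*S^*=0,\qquad X^*+S^*\preceq\xi I.\tag{2.1}$$
For $0<\nu\le1$, the perturbed problems have the constraints
$$A_i\bullet X=(1-\nu)b_i+\nu\xi\operatorname{Tr}A_i,\qquad \sum_i y_iA_i+S=(1-\nu)C+\nu\xi I.\tag{2.2}$$

Let $X,S\succ0$ satisfy (2.2), let $\mu=\nu\xi^2$, and let $P\succ0$ solve $PSP=X$. With $D=P^{1/2}$, put
$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\Delta SD}{\sqrt\mu}.$$
The *feasibility step* of a kernel $\psi$ is determined by $D_X+D_S=-\psi'(V)$ and by the requirement that the new point satisfy (2.2) with $(1-\theta)\nu$ in place of $\nu$. For $\psi=\phi$, the equation is $D_X+D_S=V^{-3}-V$, or equivalently
$$X+\Delta X=\mu^2S^{-1}X^{-1}S^{-1}-P\,\Delta S\,P.\tag{2.3}$$
It is invariant under $(X,S)\mapsto(GXG^T,G^{-T}SG^{-1})$ for nonsingular $G$, and under a common scaling of $X$ and $\mu$.

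> **Algorithm 1: Infeasible IPM without centering**
>
> **Input:** kernel $\psi$; accuracy $\epsilon>0$; barrier update parameter $\theta\in(0,1)$.
>
> Set $(X,y,S):=\xi(I,0,I)$, $\nu:=1$, $\mu:=\xi^2$.
>
> **While** $\operatorname{Tr}(XS)$ or the norm of the primal or dual residual is at least $\epsilon$, take the full feasibility step and multiply $\mu$ and $\nu$ by $1-\theta$.

For $\psi=\phi$, this is the algorithm of [2] with its inner loop deleted. We say that it *breaks down* at an iterate if the next pair $(X,S)$ is not positive definite. Until Theorem 4.6, we take $\psi=\phi$ and $\xi=1$.

## 3. Technical results

Call a problem *self-similar* if there is a real matrix $H$ such that, with $G_t=e^{tH}$ and $\nu=e^{-t}$, we have $G_t^T\mathcal DG_t=\mathcal D$ and the pair
$$X(\nu)=\nu(G_t^TG_t)^{-1},\qquad S(\nu)=G_t^TG_t$$
satisfies (2.2). For such a problem, write each iterate as
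$$\nu^{-1}G_tXG_t^T=I+U_X,\qquad G_t^{-T}SG_t^{-1}=I+U_S.$$
Then $U_X\in\mathcal D^\perp$ and $U_S\in\mathcal D$, so $U=U_X+U_S$ determines both. By invariance, one iteration is an analytic map $U\mapsto T_\theta(U)$ that does not depend on $\nu$. The algorithm starts at $U=0$.

The first two lemmas describe a double step near the center.

**LEMMA 3.1.** *We have $T_0^2(U)=U+2F(U)+O(\|U\|^4)$, where*
$$F(U)=-\tfrac52(U_XU_SU_X+U_SU_XU_S)-\tfrac32(U_X^2\circ U_S+U_S^2\circ U_X).$$

PROOF. By (2.3), $T_0(U)=-U+O(\|U\|^2)$, so $T_0^2(U)=U+O(\|U\|^3)$. Let $(X_i,S_i)$, $i=0,1,2$, be the successive pairs. Let $X'$ be the result of (2.3) at the second step when $S_2$ is replaced by $S_0$. Since $S_2-S_0=O(\|U\|^3)$,
$$T_0^2(U)-U=X'-X_0+O(\|U\|^4).$$
Put $I+Y=S_0^{1/2}X_0S_0^{1/2}$ and $I+K=S_0^{-1/2}S_1S_0^{-1/2}$, and define
$$f(Y,K)=(I+K)^{1/2}\big[(I+Y)^{-1}-(I+Y)^{1/2}K(I+Y)^{1/2}\big](I+K)^{1/2}-I.$$
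By invariance, $S_0^{1/2}X'S_0^{1/2}=I+f\big(f(Y,K),(I+K)^{-1}-I\big)$. Through third order, $f=-Y+f_2+f_3$, where
$$f_2=Y^2-2Y\circ K-K^2,$$
$$f_3=-Y^3-\tfrac14YKY+\tfrac54K\circ Y^2-\tfrac34KYK-\tfrac14K^2\circ Y.$$
Hence the cubic part of $\frac12(X'-X_0)$ is
$$-f_3-(Y-K)\circ f_2+(Y+K)\circ K^2=\tfrac54YKY+\tfrac34K\circ Y^2-\tfrac14KYK+\tfrac54K^2\circ Y.$$
To first order, $Y=U_X+U_S$ and $K=-2U_S$. Substitution gives $F$. □

**LEMMA 3.2.** *For small $\theta$, the map $T_\theta$ has a fixed point $U^*=\frac12\theta I+O(\theta^2)$. On any closed ball about $0$ on which $T_0^2$ is defined,*
$$T_\theta^2(U^*+Z)-U^*=T_0^2(Z)+2\theta\,\mathcal GZ+O\big(\theta\|Z\|(\|Z\|+\theta)\big),$$
*where, with $M=\frac12(3H+H^T)$,*
$$\mathcal GZ=MZ_X+Z_XM^T-M^TZ_S-Z_SM-2Z_S.\tag{3.1}$$

PROOF. Write $A=U_X$, $B=U_S$ and $Q=H+H^T$, and mark the next iterate by $+$. To first order, $P=I+\frac12(A-B)$ and $\Delta S=B^+-B+\theta Q$. Expanding (2.3) and rescaling gives
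$$\begin{aligned}U^+={}&-U+\theta I+A^2+2A\circ B+3B^2-(A-B)\circ(B^+-B+\theta Q)\\&+\theta(HA^++A^+H^T+A^+-H^TB^+-B^+H),\end{aligned}$$
up to $\theta^2$ times a constant matrix and terms of third order in $(U,\theta)$. The implicit function theorem gives $U^*$.

Differentiate at $U^*$ in the direction $Z$. In the second-order terms, the variations of $A^+$ and $B^+$ may be replaced by $-Z_X$ and $-Z_S$. Up to $O(\theta^2\|Z\|)$, the derivative is
$$\begin{aligned}&-Z+2U^*\circ Z_X+4U^*\circ Z_S-\theta Q\circ(Z_X-Z_S)\\&\qquad-\theta(HZ_X+Z_XH^T+Z_X-H^TZ_S-Z_SH),\end{aligned}$$
which equals $-Z-\theta\mathcal GZ$ to the same order. The lemma follows from Taylor's theorem. □

Next we solve a problem of order two exactly. Put
$$\Sigma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
For positive definite matrices of order two, the Cayley–Hamilton theorem gives
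$$S^{-1}X^{-1}S^{-1}=\frac{\operatorname{Tr}(XS)S^{-1}-X}{\det(XS)},\qquad P=\frac{X+\sqrt{\det(XS)}\,S^{-1}}{\big(\operatorname{Tr}(XS)+2\sqrt{\det(XS)}\big)^{1/2}}.\tag{3.2}$$

**LEMMA 3.3.** *Let $n=2$ and $\mathcal D=\operatorname{span}\{\Sigma_2\}$. Suppose that*
$$X_k=z_k(I+r_k\Sigma_1),\qquad S_k=I+s_k\Sigma_2\qquad(k\le0)$$
*is a positive definite orbit of $T_0$ that tends to $(I,I)$ as $k\to-\infty$, with $r_0s_0\ne0$. Then its continuation reaches a pair that is not positive definite. The first such pair has $\operatorname{Tr}(X_kS_k)>0$ and $s_k\ne0$.*

PROOF. Put
$$p=r^2,\quad q=s^2,\quad e=\sqrt{(1-p)(1-q)},\quad c=2+\frac{2p}{1+e-p},\quad w=\frac1{\det(XS)}.$$
Substituting (3.2) into (2.3), and requiring $X^+$ to be diagonal, yields
$$z^+=zw,\qquad r^+=-r\Big(1+\frac{2q}{1+e-q}\Big),\qquad s^+=-s(cw-1).\tag{3.3}$$
Thus $|r^+|\ge|r|(1+q)$, and $|s^+|\ge|s|$ whenever $w\ge1$. Positive definiteness requires $|r|<1$, and $\operatorname{Tr}(XS)=2z$. It therefore suffices to prove that $w_k\ge1$ for every positive definite pair of the orbit.

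By (3.3),
$$\frac1{w^+}=w\,\Psi(p,q,w),\qquad \Psi=\frac{1-p^+}{1-p}\cdot\frac{1-q^+}{1-q}.$$
For $w\ge1$, both factors of $\Psi$ are at most $1$ and are nonincreasing in $p$, $q$ and $w$.

First consider very negative $k$, and put $\eta=\log w$. Near the center,
$$-\log\Psi=g(p,q)+\omega\eta,\qquad 3q\le\omega\le5q,$$
where $g=-\log\Psi(p,q,1)$ is nonnegative and nondecreasing in both variables. Since $g(0,q)=0$, we also have $\partial g/\partial q\le\frac12$ there. The inequalities $p^+\ge p$ and $q^+\ge q(1+4\eta)$ give $g_{k+1}\ge g_k+2q_k\min(\eta_k,0)$. Consequently,
$$\begin{aligned}\eta_{k+2}&=g_{k+1}-(1-\omega_{k+1})g_k+(1-\omega_{k+1})(1-\omega_k)\eta_k\\&\ge(2q_k+1-\omega_k)\min(\eta_k,0)\ge\min(\eta_k,0).\end{aligned}$$
As $\eta_k\to0$ for $k\to-\infty$, it follows that $w_k\ge1$ for all sufficiently negative $k$.

Now suppose that $w_k,w_{k+1}\ge1$ and that the pair with index $k+2$ is positive definite. Write $\Psi_k(w)=\Psi(p_k,q_k,w)$. The difference $w\Psi_k(w)-\Psi_k(1)$ has the sign of $(w-1)(1-\chi_k(w))$, where
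$$\chi_k(w)=q_k\big[(c_kw-1)^2+c_k(c_kw+c_k-2)\big].$$
If $\chi_k(w_k)\le1$, then $1/w_{k+1}\ge\Psi_k(1)\ge\Psi_{k+1}(w_{k+1})$, so $w_{k+2}\ge1$. Otherwise, since $c_{k+1}\ge c_k\ge2$,
$$\chi_{k+1}(w_{k+1})\ge q_k(c_kw_k-1)^2\big[(c_k-1)^2+2c_k(c_k-1)\big]\ge\chi_k(w_k)>1.$$
Then $1/w_{k+2}\le\Psi_{k+1}(1)\le1$. This completes the induction. □

## 4. Analysis of the algorithm without centering

### 4.1. A family of problems

Fix a positive integer $h$ and a rational number $\kappa>0$. Let $N$ be a large integer, and put $\delta=1/N$ and
$$\gamma=\sqrt{1+3h^2/4}-1,\qquad H_0=\begin{pmatrix}0&h/2\\0&-1/2\end{pmatrix},$$
$$J_1=\begin{pmatrix}1&h\\h&h^2\end{pmatrix},\qquad J_2=\begin{pmatrix}0&-h\\-h&-2h^2\end{pmatrix},\qquad J_3=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
We take $C=0$, $b=(0,0,2N^3,0)^T$ and the following block-diagonal matrices.

| Block | Copies | $A_1$ | $A_2$ | $A_3$ | $A_4$ | $H$ |
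|---|---|---|---|---|---|---|
| $+$ | $N^4$ | $J_1$ | $J_2$ | $\kappa\delta J_3$ | $\delta^3J_3$ | $H_0$ |
| $-$ | $N^4$ | $J_1$ | $J_2$ | $-\kappa\delta J_3$ | $-\delta^3J_3$ | $H_0$ |
| u | $4h^2N^4$ | $0$ | $1$ | $0$ | $0$ | $-1/4$ |
| v | $2N^3$ | $0$ | $0$ | $1$ | $0$ | $-1/2$ |
| c | $1$ | $0$ | $0$ | $N\Sigma_1$ | $\Sigma_2$ | $-I/2$ |

The blocks v create a difference between the blocks $+$ and $-$, which then grows. This difference drives the block c into the situation of Lemma 3.3. The multiplicities make the reaction of c on the other blocks small.

**LEMMA 4.1.** *This problem is self-similar and satisfies (2.1) with $\xi=1$.*

PROOF. Direct multiplication gives $H^TA_i+A_iH=-m_iA_i$, where $(m_i)=(0,\frac12,1,1)$. Hence $G_t^TA_iG_t=\nu^{m_i}A_i$. Since $I=J_1+J_2+(1+h^2)J_3$,
$$S(\nu)=\nu I+(1-\nu)A_1+(\sqrt\nu-\nu)A_2,\qquad A_i\bullet X(\nu)=\nu^{1-m_i}\operatorname{Tr}A_i.$$
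As $\operatorname{Tr}A_2=\operatorname{Tr}A_4=0$ and $\operatorname{Tr}A_3=b_3$, equations (2.2) hold. For (2.1), take $y^*=0$ and $S^*=0$, and let $X^*$ be $1$ on the blocks v and zero elsewhere. □

The iterates are block diagonal and agree on copies of the same block. We therefore use the eleven coordinates defined by
$$U^\pm=\delta(E\pm W),\quad U^{\rm u}=\delta u,\quad U^{\rm v}=\delta v,\quad U^{\rm c}=u_0I+u_1\Sigma_1+u_2\Sigma_2,$$
where $E,W\in\mathbf S^2$. Their Euclidean norm is denoted by $|\cdot|$.

The span of $A_1,A_2$ is orthogonal to that of $A_3,A_4$. Projection onto the former involves only $(E,u)$ and is independent of $N$. Write the projection onto the latter as $\delta aA_3+sA_4$. Then
$$U_X^{\rm c}=u_0I+r\Sigma_1-x\Sigma_2,\qquad U_S^{\rm c}=a\Sigma_1+s\Sigma_2,$$
where, because $A_3\bullet U_X=A_4\bullet U_X=0$,
$$r=u_1-a,\quad s=u_2+x,\quad x=W_{22}-\kappa\delta a-\delta^2s,\quad a=v+\kappa x+\delta r.\tag{4.1}$$
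This linear system is nonsingular at $\delta=0$. Thus the maps of Section 3, now written $\mathcal G_\delta$ and $F_\delta$, extend analytically to $\delta=0$ in our coordinates. Since $F$ is cubic and acts blockwise on $(U_X,U_S)$, only the c-component of $F_0$ is nonzero.

Write $T_{\theta,\delta}$ for the iteration map. The map $T_{0,\delta}$ also extends analytically to $\delta=0$, wherever the c-blocks are positive definite. Indeed, divide (2.3) by $\delta$ in every block other than c. At $\delta=0$, these equations give
$$(E,W,u,v)\mapsto-(E,W,u,v),\tag{4.2}$$
and the remaining equation is a nonsingular NT system for the increments of $u_0,r,s$. On the subspace $(E,W,u,v)=0$, the map $T_{0,0}$ is that of Lemma 3.3.

### 4.2. Growth of the oscillation

We first show that the prescribed starting point excites a growing mode.

**LEMMA 4.2.** *The number $\gamma$ is a simple eigenvalue of $\mathcal G_0$, and all other eigenvalues have smaller real part. Let $\gamma_\delta$ be its continuation, with eigenvector $Z_\delta$ normalized by $W_{22}=1$. Then the coefficient of $Z_\delta$ in the spectral decomposition of $-I$ has a positive finite limit as $\delta\to0$.*

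PROOF. The $(E,u)$-space is invariant under $\mathcal G_\delta$. On it, the trace inner product is proportional to $E\bullet E'+2h^2uu'$. By (3.1),
$$\langle Z,\mathcal GZ\rangle=2\langle Z_X,HZ_X+Z_XH^T\rangle+2\langle Z_S,-Z_S-H^TZ_S-Z_SH\rangle.$$
Here $Z_S$ lies in the plane spanned by $(J_1,0)$ and $(J_2,1)$, and $Z_X$ lies in the plane spanned by $(\operatorname{adj}J_1,0)$ and $(\operatorname{adj}J_2,1)$. In each plane, the listed vectors are eigenvectors of the displayed operator, with eigenvalues $-1$ and $-\frac12$. Their angle $\varphi$ satisfies $\sin^2\varphi=1/(1+h^2)$. The symmetric part of such an operator has largest eigenvalue $-\frac34+1/(4\sin\varphi)$. So the eigenvalues of $\mathcal G_\delta$ on this space have real part at most
$$\tfrac12\big(\sqrt{1+h^2}-3\big)\le\gamma-\tfrac12.$$

The other components of $\dot Z=\mathcal G_\delta Z$ are
$$\begin{gathered}\dot W=M_0W+WM_0^T-2(\kappa\delta a+\delta^2s)(M_0+M_0^T+I)\circ J_3,\\ \dot v=-2(v-a),\qquad \dot u_0=-2u_0,\qquad \dot u_1=-2r,\qquad \dot u_2=2x,\end{gathered}\tag{4.3}$$
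where
$$M_0=\begin{pmatrix}0&3h/4\\h/4&-1\end{pmatrix}.$$
The eigenvalues of $M_0$ are $\gamma/2$ and $-1-\gamma/2$. The first has right eigenvector $(3h,2\gamma)^T$ and left eigenvector $l=(h,2\gamma)^T$. At $\delta=0$, system (4.3) is block triangular, with eigenvalues $\gamma,-1,-2-\gamma,0,-2,-2,0$. This proves the first assertion.

Let $\Lambda_\delta$ be an analytic left eigenvector for $\gamma_\delta$, with $\Lambda_0(Z)=l^TWl$. Then $\Lambda_0(Z_0)>0$. The functional $\Lambda_\delta$ vanishes on the $(E,u)$-space and on the $u_0$-axis, which are invariant. Hence $\Lambda_\delta(I)=\Lambda_\delta(e_v)/\delta$, where $e_v$ is the unit vector of the coordinate $v$.

Solve $(\gamma-\mathcal G_0)Y=e_v$ in the subspace $W=0$. At $\delta=0$, the solution has $v=a=1/\gamma$. Since $\Lambda_0(Y)=0$, (4.3) gives
$$\begin{aligned}\Lambda_\delta(e_v)&=(\gamma-\gamma_\delta)\Lambda_\delta(Y)+\Lambda_\delta\big((\mathcal G_\delta-\mathcal G_0)Y\big)\\&=-4\kappa(h^2-2\gamma)\delta+O(\delta^2).\end{aligned}$$
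Finally, $2\gamma<\gamma^2+2\gamma=3h^2/4$. □

Let $\Gamma$ be the solution of
$$\dot\Gamma=\mathcal G_0\Gamma+F_0(\Gamma),\qquad \Gamma(t)=e^{\gamma t}Z_0+O(e^{3\gamma t})\quad(t\to-\infty).\tag{4.4}$$
Existence and uniqueness follow by contraction in the variation-of-constants formula, since $\|e^{t\mathcal G_0}\|=O(e^{\gamma t})$ for $t\ge0$. Let $\hat Z$ have $u_1=u_2=1$ and all other coordinates zero.

**LEMMA 4.3.** *If $\kappa>0$ is sufficiently small, then $|\Gamma|$ becomes infinite in finite time, and $\Gamma/|\Gamma|\to\hat Z/|\hat Z|$.*

PROOF. The coordinates $(E,W,u,v)$ obey linear equations and are proportional to $e^{\gamma t}$. In particular, $x=e^{\gamma t}$ and $a=\beta x$, where $\beta=\kappa(\gamma+2)/\gamma$.

For traceless $A,B\in\mathbf S^2$, we have $ABA=\operatorname{Tr}(AB)A-A^2B$, and $A^2$ is scalar. Therefore $u_0=0$ along $\Gamma$, and
$$\begin{aligned}\dot r&=-\gamma a-2r+4(sx-ra)(r+a)+(rs+ax)(s+x),\\ \dot s&=(\gamma+2)x+4(sx-ra)(s-x)+(rs+ax)(r-a).\end{aligned}\tag{4.5}$$
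In the variables $R=r/a$ and $B=s/x$, this becomes
$$\begin{aligned}\dot R&=-\gamma-(\gamma+2)R+x^2\big[4(B-\beta^2R)(R+1)+(1+RB)(B+1)\big],\\ \dot B&=\gamma+2-\gamma B+x^2\big[4(B-\beta^2R)(B-1)+\beta^2(1+RB)(R-1)\big].\end{aligned}$$
Adjoin $\dot x=\gamma x$. Our solution is a branch of the unstable manifold of the hyperbolic equilibrium $x=0$, $B=-1/R=(\gamma+2)/\gamma$. It thus depends continuously on $\beta$, including at $\beta=0$.

Take $\beta=0$ first, and put $\omega=1+RB$. Then
$$\begin{aligned}\ddot B&=[4x^2(2B-1)-\gamma]\dot B+8\gamma x^2B(B-1),\\ B\dot R&=\dot B+[x^2B(B+5)-\gamma-2]\,\omega,\\ \dot\omega&=(1-1/B)\dot B+[\dot B/B+x^2B(B+5)-\gamma-2]\,\omega.\end{aligned}$$
The bracketed coefficients have negative limits at $-\infty$. Variation of constants from $-\infty$ shows first that $B>1$ and $\dot B>0$, and then that $\omega>0$. The equation for $\dot B$ now forces $B\to\infty$ at a finite time $t_*$. The equation for $R$ is linear in $R$, so $R$ exists until then. Near $t_*$ we have $\dot R\ge\dot B/B$, so $R\to\infty$ as well.

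On $[t_*-1,t_*+1]$, the function $x$ is bounded above and away from zero. Choose $L$ large in terms of these bounds and $\gamma$. By continuity, for every sufficiently small $\beta\in(0,\frac14)$, the solution of (4.5) enters the region
$$a\le r\le2s,\qquad s\ge L$$
at a time in $(t_*-1,t_*)$. In this region $sx-ra\ge sx/2$, and (4.5) gives
$$\dot r\ge(s^2-\gamma-2)r,\qquad xs^2\le\dot s\le5s^3,\qquad \frac{d}{dt}\log\frac rs=s^2\Big(1-\frac{r^2}{s^2}+O(1/s)\Big).$$
The implied constant is independent of $L$ and $\beta$. Hence the solution stays in the region, and $s\to\infty$ before time $t_*+1$. The bound $\dot s\le5s^3$ gives $\int s^2\,dt=\infty$, and the last equation then gives $r/s\to1$. The coordinates other than $u_1,u_2$ remain bounded. □

### 4.3. Loss of positive definiteness

Fix $\kappa$ as in Lemma 4.3. In this subsection we ignore the stopping test.

**LEMMA 4.4.** *For every sufficiently large $N$, there is $\theta_0>0$ such that, for all $0<\theta<\theta_0$, the algorithm breaks down at an iterate with $\nu\ge\theta^{1/\gamma}$.*

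PROOF. Suppose not. Then there is a sequence $N\to\infty$, with values $\theta=\theta_N$ as small as we please, for which no such breakdown occurs. Choose $\theta_N$ so small that $N$ and the $N$-dependent constants of Lemma 3.2 are at most $\log(1/\theta)$. We can also arrange that $T_{\theta,\delta}\to T_{0,0}$ locally uniformly. Limits below are taken along this sequence, and implied constants are independent of $N$.

Let $U_k$ be the iterates, and put $Z^j=U_{2j}-U^*$. By Lemmas 3.1 and 3.2 and analyticity at $\delta=0$, in a fixed ball about the origin,
$$Z^{j+1}=Z^j+2\theta\mathcal G_\delta Z^j+2F_\delta(Z^j)+O\big(|Z^j|^4+\theta^{3/4}|Z^j|(|Z^j|+\theta)\big).\tag{4.6}$$

*Step 1: growth to size $\sqrt\theta$.* Put $z_j=Z^j/\sqrt\theta$. While $z_j$ is bounded, (4.6) reads
$$z_{j+1}=z_j+2\theta\big(\mathcal G_\delta z_j+F_\delta(z_j)+O(\theta^{1/4}|z_j|)\big).\tag{4.7}$$
Since $z_0=-U^*/\sqrt\theta$, Lemma 4.2 shows that its coefficient $\rho_0$ along $Z_\delta$ is positive and of exact order $\sqrt\theta$. Also $|z_0|=O(N\rho_0)$. Put $\rho_j=\rho_0(1+2\theta\gamma_\delta)^j$. By the spectral gap,
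$$\|(1+2\theta\mathcal G_\delta)^j\|=O(\rho_j/\rho_0),$$
with an additional factor $e^{-c\theta j}$ on $\ker\Lambda_\delta$, for some $c>0$.

Apply variation of constants to (4.7) inductively. While $\rho_j\le\theta^{1/4}$, we obtain $|z_j|=O(N\rho_j)$, and the cubic and error terms contribute $o(\rho_j)$. At the end of this range, $\theta j$ has order $\log(1/\theta)$, so $z_j=\rho_j(Z_\delta+o(1))$. From there, using $\sum_{i<j}\theta\rho_i^2=O(\rho_j^2)$, we obtain
$$z_j=\rho_j\big(Z_\delta+O(\rho_j^2)+o(1)\big)$$
until $\rho_j$ reaches a small fixed constant.

Assign to $z_j$ the time $\gamma^{-1}\log\rho_j$. In this range, (4.7) makes the linear interpolants equicontinuous, and every limit satisfies (4.4). They therefore converge to $\Gamma$. By convergence of Euler's method, they do so on every compact interval before the blow-up time of $\Gamma$.

*Step 2: growth to a fixed size.* On the subspace $(E,W,u,v)=0$, the c-coordinates of $F_0$ are
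$$(-4u_0u_2^2,\ u_1u_2^2,\ u_1^2u_2)+O(u_0^2).$$
Thus $F_0(\hat Z)=\hat Z$, and $F_0'(\hat Z)$ has the simple eigenvalue $3$, with eigenvector $\hat Z$. Its other eigenvalues are $0$, $-1$ and $-4$.

Write $Z^j=\lambda_j(\hat Z+Y_j)$, with $Y_j$ in the complementary invariant subspace. For small $Y_j$ and $\lambda_j\ge\sqrt\theta$, (4.6) gives
$$\begin{aligned}\lambda_{j+1}&=\lambda_j+2\lambda_j^3\big(1+O(|Y_j|+\zeta_j)\big),\\ Y_{j+1}&=Y_j+2\lambda_j^2\big((F_0'(\hat Z)-1)Y_j+O(|Y_j|^2+\zeta_j)\big),\end{aligned}$$
where $\zeta_j=\delta+\theta^{1/4}+\lambda_j+\theta/\lambda_j^2$. The linear operator in the second equation has negative eigenvalues.

Fix a small ball for $Y$ in a Lyapunov norm of that operator. Then fix $K$ large and $\bar\lambda>0$ small. For large $N$, and as long as $K\sqrt\theta\le\lambda_j\le\bar\lambda$, the ball is invariant and
$$3\le\lambda_j^{-2}-\lambda_{j+1}^{-2}\le5.\tag{4.8}$$
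By Step 1 and Lemma 4.3, the sequence enters this region with $\lambda_j=O(\sqrt\theta)$. By (4.8), it first exceeds $\bar\lambda$ at an index $j_*$ that comes $O(1/\theta)$ double steps later. Hence
$$2\theta j_*=\frac1{2\gamma_\delta}\log\frac1\theta+O(1).$$
At iteration $2j_*$, and for any fixed number of further iterations, $\nu=\theta^{1/(2\gamma)+o(1)}\ge\theta^{1/\gamma}$. By assumption, all these iterates are positive definite.

*Step 3: the limiting orbit.* Pass to a subsequence along which $U_{2j_*+k}$ converges for each $k\le0$. The limits form an orbit of $T_{0,0}$, which tends to $0$ as $k\to-\infty$ by (4.8). By (4.2), its coordinates $(E,W,u,v)$ vanish identically. At $k=0$ it has $u_1u_2\ne0$, because $Y_{j_*}$ is small. So Lemma 3.3 applies.

Let $(\bar X,\bar S)$ be the first pair in the continuation of this orbit that is not positive definite. The c-blocks of the corresponding scaled iterates converge to $(\bar X,\bar S)$, and their other blocks are $I+O(\delta)$. Consequently,
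$$\bar X,\bar S\succeq0,\qquad \det(\bar X\bar S)=0,\qquad \bar X_{12}=0,\qquad \operatorname{Tr}(\bar X\bar S)\,\bar S_{12}\ne0.\tag{4.9}$$

*Step 4: one more step.* Consider the step from these iterates, before rescaling. We have $\Delta S=S(1-\theta)-I+\sum_i\eta_iA_i$ for some $\eta_i$. The block $S^{\rm c}+\Delta S^{\rm c}$ is positive definite with trace $2-2\theta$. Hence $\Delta S^{\rm c}=O(1)$, so $\eta_3=O(\delta)$ and $\eta_4=O(1)$.

On the blocks $\pm$ and u, (2.3) gives
$$\Delta X=-\eta_1A_1-\eta_2A_2+O\big(\delta(1+|\eta_1|+|\eta_2|)\big).$$
The constraints $A_1\bullet\Delta X=-\theta\operatorname{Tr}A_1$ and $A_2\bullet\Delta X=0$, divided by $N^4$, imply that $\eta_1,\eta_2=O(\delta)$. Thus $\Delta X^\pm=O(\delta)$, and $A_4\bullet\Delta X=0$ gives $\Delta X^{\rm c}_{12}=O(1)$.

Now work in the block c and drop its superscript. By (3.2), $\|P\|^2=O(1+\det X/\det S)$. Multiply the off-diagonal entry of (2.3) by $\det(XS)\det S$. The left-hand side and the term containing $P$ tend to zero. By (3.2), the remaining term tends to $-\operatorname{Tr}(\bar X\bar S)\bar S_{12}$. This contradicts (4.9). □

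### 4.4. Complexity analysis

We can now state the main result. The order $n$ of the problem depends only on $d$. The proof does not give an explicit value for it.

**THEOREM 4.5.** *For every $d\ge1$, there is an SDO problem with rational data and five constraints, satisfying (2.1) with $\xi=1$, with the following property. For every $\theta\in(0,1)$, Algorithm 1 with $\psi=\phi$ and $\xi=1$, run without its stopping test, breaks down at an iterate with $\nu\ge\theta^{1/d}$.*

*Consequently, for every $\epsilon\in(0,\frac12]$ and every $\theta\in(0,1)$, the algorithm on this problem either breaks down or performs at least*
$$\tfrac12\,\epsilon^{-d}\log(1/\epsilon)$$
*iterations.*

PROOF. Choose $h$ with $\gamma\ge d$, and fix $N$ and $\theta_0$ as in Lemma 4.4. This covers $\theta<\theta_0$.

To cover the remaining values, choose an integer $k\ge1/\theta_0$. Append $k^2$ scalar blocks with zero cost and one separate constraint $a^Tx=0$, where $a=\mathbf 1+ke_1$. Condition (2.1) persists, with zero optimal entries in the new blocks, and the steps for the two parts decouple. At the first step, in the new blocks,
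$$\Delta x=-\Delta s=\theta\mathbf 1-\eta a,\qquad a^T\Delta x=-\theta a^T\mathbf 1.$$
Since $\|a\|^2=2a^T\mathbf 1$, we get $\eta=\theta$. Therefore $x_1+\Delta x_1=1-k\theta\le0$ whenever $\theta\ge\theta_0$.

The dual residual is $-\nu I$, so termination requires $\nu<\epsilon$. Termination before breakdown thus requires $\theta<\epsilon^d\le\frac12$. It then takes at least $\log(1/\epsilon)/(2\theta)$ iterations. □

The last theorem shows that $\phi$ lies on the boundary of a class of kernels that need no centering. For the logarithmic kernel, bounds of this order are known [10], as they are for particular other directions [3, 8].

**THEOREM 4.6.** *Let $\psi$ be twice continuously differentiable, with $\psi'(1)=0$ and $0<\psi''(1)<4$. There is $c_\psi>0$ such that, on every problem satisfying (2.1), Algorithm 1 with $\theta=c_\psi/n$ does not break down and stops within*
$$\Big\lceil\frac n{c_\psi}\log\frac{\max\{4n\xi^2,\|r_b^0\|,\|R_c^0\|_F,2\epsilon\}}{\epsilon}\Big\rceil$$
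*iterations, where $r_b^0$ and $R_c^0$ are the initial residuals. This applies in particular to $\psi=\omega\phi$ for each fixed $\omega\in(0,1)$.*

PROOF. Put $\alpha=1-|1-\psi''(1)/2|>0$ and $\theta=\alpha\tau/n$, with $\tau$ small. Suppose that $\|V-I\|_F\le\tau$, as holds initially. All estimates below are uniform in $n$ and in the data.

Let $\tilde X,\tilde S\succeq0$ be $\theta\nu(\xi I-X^*)$ and $\theta\nu(\xi I-S^*)$, scaled in the same way as $\Delta X$ and $\Delta S$. We use the inequality
$$\nu\xi\operatorname{Tr}(X+S)\le X\bullet S+\nu n\xi^2,$$
valid for positive semidefinite solutions of (2.2) under (2.1) [6, Lemma 5.14]. It gives $V\bullet(\tilde X+\tilde S)\le\theta(\operatorname{Tr}V^2+n)$, so $\|\tilde X\|_F+\|\tilde S\|_F=O(\tau)$.

The matrices $D_X+\tilde X$ and $D_S+\tilde S$ are orthogonal, and their sum has norm $O(\tau)$. Hence $\|D_X\|_F+\|D_S\|_F=O(\tau)$, and the new pair is positive definite for small $\tau$.

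The matrix $(1-\theta)(V^+)^2$ is similar to
$$(V+D_X)(V+D_S)=I+(2-\psi''(1))(V-I)+o(\tau),$$
where the remainder is measured in the Frobenius norm. Schur's inequality for eigenvalues yields
$$\|(V^+)^2-I\|_F\le(2-2\alpha)\tau+\theta\sqrt n+o(\tau).$$
Thus $\|V^+-I\|_F\le(1-\alpha/2)\tau+o(\tau)\le\tau$ for a sufficiently small $\tau<1$ depending only on $\psi$.

By induction, $\operatorname{Tr}(XS)\le4n\mu$ throughout. Since $\mu$ and the residuals decrease by the factor $1-\theta$ at each iteration, the bound holds with $c_\psi=\alpha\tau$. □

## References

[1] H. Bruin, R. Fokkink, G. Gu and C. Roos, "On the chaotic behavior of the primal–dual affine–scaling algorithm for linear optimization" (2014), arXiv:1409.6108.

[2] B. Kheirfam, "A full NT-step infeasible interior-point algorithm for semidefinite optimization based on a self-regular proximity", *ANZIAM J.* **53**; doi:10.1017/S144618111200003X.

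[3] B. Kheirfam and M. Haghighi, "A full-Newton step infeasible interior-point method based on a trigonometric kernel function without centering steps", *Numer. Algorithms* **85** (2020) 59–75.

[4] Yu. A. Kuznetsov, *Elements of applied bifurcation theory*, 3rd edn (Springer, New York, 2004).

[5] Z. Y. Liu and Y. Chen, "A full-Newton step infeasible interior-point algorithm for linear programming based on a self-regular proximity", *J. Appl. Math. Informatics* **29** (2011) 119–133.

[6] H. Mansouri and C. Roos, "A new full-Newton step $O(n)$ infeasible interior-point algorithm for semidefinite optimization", *Numer. Algorithms* **52** (2009) 225–255.

[7] J. Peng, C. Roos and T. Terlaky, "Self-regular functions and new search directions for linear and semidefinite optimization", *Math. Program.* **93** (2002) 129–171.

[8] M. Pirhaji, H. Mansouri and M. Zangiabadi, "A full NT-step infeasible interior-point algorithm for semidefinite optimization", *RAIRO Oper. Res.* **51** (2017) 533–545.

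[9] C. Roos, "A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization", *SIAM J. Optim.* **16** (2006) 1110–1136.

[10] C. Roos, "An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization", *SIAM J. Optim.* **25** (2015) 102–114.
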